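\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\Var}{\mathop{\bf Var}}
\newcommand{\Cov}{\mathop{\bf Cov}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fA}{\mathsf{A}}
\newcommand{\fB}{\mathsf{B}}
\newcommand{\fG}{\mathsf{G}}
\newcommand{\fH}{\mathsf{H}}
\newcommand{\fP}{\mathsf{P}}
\newcommand{\fS}{\mathsf{S}}
\newcommand{\fGam}{\mathsf{\Gamma}}

\begin{document}
\title{Bayes-Optimal Covariance Selection for\\ Well-Conditioned Random Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well any method can recover a random Gaussian graphical model when the sample size is proportional to the number $n$ of variables. The inverse covariance matrix has unit diagonal and independent off-diagonal entries $g_{ij}/\sqrt n$. The $g_{ij}$ follow a centered bounded law, which may have an atom at zero, and we assume that the limiting condition number is at most $9$. For every such law and every sampling ratio, we compute the limits of the mutual information, the least mean squared error and the least Kullback--Leibler loss. The posterior law of each entry is asymptotically that given by one scalar Gaussian observation, whose signal-to-noise ratio solves a fixed point equation. This yields the optimal error rates for edge selection. An algorithm attains these risks to any fixed tolerance with a number of eigenvalue decompositions independent of $n$. For larger condition numbers, optimality is proved conditionally on the uniqueness of a scalar fixed point.
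\end{abstract}

\section{Introduction}

Suppose that $N$ observations of $n$ variables are drawn from ${\cal N}(0,\Sigma)$. The zeros of $\Sigma^{-1}$ encode conditional independence, and covariance selection, introduced by Dempster \cite{Dem72}, is the task of locating them and estimating the remaining entries.

In \cite{BAG05}, Banerjee, d'Aspremont and El Ghaoui approached this task through $l_1$-penalized likelihood, now called the graphical lasso \cite{FHT08}. Their aim was to find the graph hidden in a dense and noisy sample covariance matrix, at a cost as near as possible to the $O(n^3)$ of one matrix inversion. They measured success by the fraction of misclassified entries. It is natural to ask how small this fraction can be, and whether the minimum can be reached in $O(n^3)$ operations.

Later work gives consistency conditions \cite{RWRY11}, minimax rates \cite{CLZ16} and the order of the sample complexity \cite{MVL20}, for graphs whose degrees are small compared with $N$. When $N$ is proportional to $n$, the best rotation-equivariant covariance estimators are known \cite{LP11}, but they cannot exploit zeros. Exact Bayes risks under entrywise priors are known for regression with Gaussian designs \cite{RP19,BKMMZ19}, for rotationally invariant designs at high temperature \cite{LFSW24}, and for low-rank matrices \cite{DM14,DAM17}. For matrices of extensive rank, exact results such as \cite{PBM24} assume a rotationally invariant prior. Covariance selection combines an entrywise prior with a spectral interaction, $\log\det$, among order $n^2$ unknowns. We know of no earlier determination of its Bayes risk in this regime.

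In this paper we answer both questions for inverse covariance matrices with independent entries of order $n^{-1/2}$ and limiting condition number at most $9$. Any fixed fraction of the entries may vanish, and $N/n$ may tend to any positive number. The lower bounds apply to all estimators, and so to penalized likelihood under any tuning or thresholding.

Several ingredients are borrowed. The algorithm is a matrix form of expectation consistent inference and vector approximate message passing \cite{OW05,RSF19}. We analyze it with graph matrices \cite{AMP16}. Their Gaussian behavior goes back to Janson \cite{Jan94}, and their free independence is central to \cite{CPTX26,PX26}. A single entrywise map of an invariant matrix is treated in \cite{SW24}. Proving an algorithm optimal by integrating its error is the area argument of \cite{DM14,DAM17}. To close that argument here we prove two further facts: an identity linking the likelihood loss to the squared error, and a pair of variance inequalities that exclude multiple fixed points for all priors at once.

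The paper is organized as follows. We set up the problem and state the result (section \ref{s:prelim}), solve the case of a Gaussian prior (section \ref{s:gauss}), and show that the fixed point is unique (section \ref{s:unique}). We then analyze the algorithm (section \ref{s:algo}) and prove that it is optimal (section \ref{s:opt}).

\section{Preliminaries}\label{s:prelim}

\paragraph{Problem setup.}
Write $\tau=n^{-1}\Tr$, $\langle X,Y\rangle=\tau(X^TY)$ and $\|X\|^2=\langle X,X\rangle$. The notation $X\approx Y$ means $\|X-Y\|\to0$ in probability. A standard GOE matrix has density proportional to $\exp(-n^2\|X\|^2/4)$.

Let $\pi$ be a compactly supported law with mean $0$ and variance $\sigma^2$, where $0<\sigma<1/2$. Let $G$ be symmetric with zero diagonal and $G_{ij}=g_{ij}/\sqrt n$, where the $g_{ij}$, $i<j$, are independent with law $\pi$. The extreme eigenvalues of $A=\id+G$ tend to $1\pm2\sigma$ \cite{AGZ10}. Thus $\sigma\le2/5$ means that the limiting condition number is at most $9$. Let $a_0=(1-2\sigma)/2$. We set $\Sigma=A^{-1}$ if $a_0\id\preceq A\preceq2\id$, and $\Sigma=\id$ on the complementary event, whose probability vanishes.

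Given $G$, the samples $\xi_1,\dots,\xi_N$ are independent ${\cal N}(0,\Sigma)$, with $N/n\to\delta\in(0,\infty)$. The matrix $S=N^{-1}\sum_k\xi_k\xi_k^T$ is a sufficient statistic. An estimate $X$ of $A$ is judged by $\|X-A\|^2$ or, if $X\succ0$, by
\[
L(X)=\tau(X\Sigma)-\tau\log X-\tau\log\Sigma-1=\tfrac2n\,{\rm KL}\big({\cal N}(0,\Sigma)\,\|\,{\cal N}(0,X^{-1})\big).
\]

\paragraph{Standard facts.} We use the following results.
\begin{itemize}
\item[(F1)] \cite{GSV05,PP09} Let $X$ be a random vector with all moments finite, $D$ any side information, and $Y_t=tX+\sqrt t\,Z$ with $Z$ standard Gaussian and independent of $(X,D)$. If $C_t=\Cov(X\mid D,Y_t)$, then $\frac{d}{dt}I(X;D,Y_t)=\frac12\E\Tr C_t$ and $\frac d{dt}\E\Tr C_t=-\E\Tr C_t^2$.
\item[(F2)] (Cram\'er--Rao and Brascamp--Lieb \cite{BL76}.) If a density $e^{-U}$ on an open convex set has $\nabla^2U\succ0$ and decays rapidly at the boundary and at infinity, then $(\E\nabla^2U)^{-1}\preceq\Cov\preceq\E[(\nabla^2U)^{-1}]$.
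\item[(F3)] (Logarithmic Sobolev inequality \cite{Gro75}.) ${\rm KL}(p\,\|\,{\cal N}(0,C))\le\frac12\|C\|_\op\,\E_p|\nabla\log p(\xi)+C^{-1}\xi|^2$.
\item[(F4)] For self-adjoint $X,Y$ in a tracial von Neumann algebra, $\|\phi(X)-\phi(Y)\|\le{\rm Lip}(\phi)\|X-Y\|$.
\end{itemize}

\paragraph{Entrywise denoising.}
Let $R_s=sg+\sqrt s\,z$, with $g\sim\pi$ and $z\sim{\cal N}(0,1)$ independent. For bounded measurable $\varphi$ put
\[
\varphi_s(y)=\E[\varphi(g)e^{yg-sg^2/2}]\,/\,\E[e^{yg-sg^2/2}].
\]
This function is bounded and Lipschitz, and $\varphi_s(R_s)=\E[\varphi(g)\mid R_s]$. We call it $\eta_s$ when $\varphi(g)=g$, and note that $\eta_s'(R_s)=\Var(g\mid R_s)$. Define
\[
i(s)=I(g;R_s),\qquad m(s)=\E(g-\eta_s(R_s))^2,\qquad \varrho(s)=1/m(s)-s.
\]
By (F1), $i'=m/2$ and
\begin{equation}\label{e:rho}
\varrho'(s)=\Var\big(\Var(g\mid R_s)\big)/m(s)^2\ge0,\qquad \varrho(0)=\sigma^{-2}.
\end{equation}

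\paragraph{Spectral denoising.}
Let $\fG,\fGam,\fH$ be free centered semicircular elements of variances $\sigma^2,1,1$, in an algebra whose trace we also call $\tau$. Let $Q_\delta$ be the nondecreasing function that carries the law of $\fGam$ to the Marchenko--Pastur law of mean $1$ and variance $1/\delta$. For $r\ge\sigma^{-2}$, put $u=r-\sigma^{-2}$ and
\begin{equation}\label{e:free}
\fA=1+\fG,\quad \fS=\fA^{-1/2}Q_\delta(\fGam)\fA^{-1/2},\quad \fP=u\fG+\sqrt u\,\fH,\quad \fB=r+\fP-\delta\fS .
\end{equation}
Let $f(\fB)$ and $h(\fB)$ be the orthogonal projections of $\fA$ and $\fA^{-1}$ on the functions of $\fB$. The real functions $f=f_{\delta,r}$ and $h=h_{\delta,r}$ depend on $\pi$ only through $\sigma$. They take values in $[1-2\sigma,1+2\sigma]$ and $[(1+2\sigma)^{-1},(1-2\sigma)^{-1}]$ respectively. Define
\begin{align*}
e(\delta,r)&=\|\fA-f(\fB)\|^2, & K(\delta,r)&=1/e(\delta,r)-r,\\
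\ell(\delta,r)&=\tau\log h(\fB)+\tau\log\fA, & J(\delta,r)&=\textstyle\int_0^\delta\ell(\delta',r)\,d\delta'.
\end{align*}
Write $\sigma=q/(1+q^2)$ with $0<q<1$, so that $\sigma\le2/5$ means $q\le1/2$. The Stieltjes transform of the semicircle law gives
\begin{equation}\label{e:mom}
(\tau\fA^{-1})^2=\mu:=(1+q^2)^2,\qquad \tau\fA^{-2}=\mu/(1-q^2).
\end{equation}

\paragraph{Main result.}
The two denoising problems are coupled by the equation
\begin{equation}\label{e:fp}
\kappa=K\big(\delta,\;t+\varrho(t+\kappa)\big),\qquad\kappa\ge0 .
\end{equation}
The parameter $t\ge0$ measures side information, which is needed only in the proof. We say that \emph{condition (U)} holds if (\ref{e:fp}) has exactly one solution for every $\delta>0$ and $t\ge0$.

\begin{theorem}\label{t:main}
Condition (U) holds for every $\pi$ as above with $\sigma\le2/5$. Assume that $\sigma\le2/5$, or more generally that $\sigma<1/2$ and (U) holds. Let $s_*$ solve (\ref{e:fp}) for $t=0$, and let $r_*=\varrho(s_*)$. Then $\delta\le s_*\le\mu\delta$, and the following hold as $n\to\infty$.
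\begin{itemize}
\item[(a)] $\frac2{n^2}I(G;S)\to i(s_*)+J(\delta,r_*)-\frac12\log(1+s_*/r_*)$.
\item[(b)] With infima over all estimators, $\inf_X\E\|X-A\|^2\to m(s_*)$ and $\inf_X\E L(X)\to\ell(\delta,r_*)$.
\item[(c)] For every $\epsilon>0$, the algorithm of section \ref{s:algo} comes within $\epsilon$ of both limits in (b) after a number of iterations independent of $n$. Each iteration costs $O(n^3)$.
\item[(d)] The algorithm produces matrices $Z^k$ and numbers $\kappa_k\to s_*$ such that $(g_{ij},\sqrt nZ^k_{ij})$ converges in law to $(g,R_{\kappa_k})$ for $i\ne j$. For every bounded measurable $\varphi$,
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\;\E\Big(\E[\varphi(g_{ij})\mid S]-\varphi_{\kappa_k}(\sqrt nZ_{ij}^k)\Big)^2=0 .
\]
\end{itemize}
\end{theorem}

With $\varphi(g)={\bf 1}\{g\neq0\}$, part (d) says that the algorithm computes the posterior probability of each edge. The least expected fraction of misclassified pairs therefore tends to $\E\min(p,1-p)$, where $p={\bf P}(g\ne0\mid R_{s_*})$. Thresholding the computed probabilities attains this limit as $k\to\infty$, and likewise for any other weighting of false positives against false negatives.

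The bounds on $s_*$ have a simple meaning. The number $\delta$ is the limiting Fisher information about an edge joining two otherwise isolated variables. Hence the presence of order $n^2$ other unknown entries does not make an edge harder to detect than an isolated one, even when $S$ is singular.

\paragraph{Polynomial approximation.}
Write $S=\Sigma^{1/2}\Omega\Sigma^{1/2}$, with $\Omega$ a white Wishart matrix independent of $G$. The eigenbasis of $\Omega$ can be taken Haar distributed and independent of its eigenvalues. Attaching independent ordered GOE eigenvalues to this basis gives a standard GOE matrix $\Gamma$, independent of $G$. The joint empirical law of the eigenvalues of $(\Gamma,\Omega)$ tends to the law of $(\fGam,Q_\delta(\fGam))$. We then erase the diagonal of $\Gamma$, which is negligible in operator norm.

\begin{lemma}\label{l:poly}
Suppose the mixed moments of symmetric matrices $(G,\Gamma,P)$ converge in probability to those of a semicircular family $(\fG,\fGam,\fP)$. Let $B=r\id+P-\delta S$ and $\fB=r+\fP-\delta\fS$, and let $\phi$ be Lipschitz. For each $\epsilon>0$ there is a self-adjoint polynomial $Q$ with $\|\phi(\fB)-Q(\fG,\fGam,\fP)\|<\epsilon$ and, with probability tending to one, $\|\phi(B)-Q(G,\Gamma,P)\|<\epsilon$. Inner products among $\id,G,P,\Sigma$ and such matrices $\phi(B)$ converge to their free counterparts.
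\end{lemma}
\begin{proof}
Approximate $\Sigma$ and $\Sigma^{1/2}$ in operator norm by polynomials in $G$, and $\Omega$ in $\|\cdot\|$ by a polynomial in $\Gamma$. By (F4) we may then replace $B$ and $\fB$ by one self-adjoint polynomial. Its spectral law converges in moments to a compactly supported law, in whose $L^2$ space polynomials approximate $\phi$.
\end{proof}

\section{Gaussian Prior}\label{s:gauss}

\paragraph{Reference model.}
We study $e$ and $\ell$ through a finite-dimensional model, used in this section and the next. Let $G$ be $\sigma$ times a standard GOE matrix, with its law reweighted by $\exp(-\Tr\vartheta(A))$. Here $A=\id+G$, and $\vartheta$ is the convex function equal to $(a_0/a-1)_+^3$ for $a>0$ and to $+\infty$ otherwise. Put $\Sigma=A^{-1}$. The data ${\cal D}$ consist of the $N$ samples and of $P=uG+\sqrt u\,H$, with $H$ an independent standard GOE matrix.

The weight equals $1$ outside an event of exponentially small probability, and its product with any power of $\|\Sigma\|_\op$ is bounded. Hence the operator norms of $A,\Sigma,S,P$ have bounded moments of all orders. The gradient and Hessian of $\Tr\vartheta(A)$ are exponentially small in every $L^p$. Independent GOE matrices are asymptotically free \cite{AGZ10}, so Lemma \ref{l:poly} applies.

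With $\delta_n=N/n$ and $B=r\id+P-\delta_nS$, the posterior density of $A$ is proportional to
\begin{equation}\label{e:post}
\exp\Big(-\frac{n^2}2\Big[\frac r2\|A\|^2-\langle B,A\rangle-\delta_n\tau\log A\Big]-\Tr\vartheta(A)\Big).
\end{equation}
Let $\hat A$ and $\hat\Sigma$ be the posterior means of $A$ and $\Sigma$. Let $C$ be $n^2/2$ times the posterior covariance of $A$, viewed as an operator on symmetric matrices. It is the Jacobian of $B\mapsto\hat A$, and $0\prec C\prec1/r$ by (F2).

\begin{lemma}\label{l:ref}
The functions $f$ and $h$ can be chosen Lipschitz on $\mathbb R$, with constants $1/r$ and $2/\delta$ and with the ranges given above. In the reference model, $\hat A\approx f(B)$, $\hat\Sigma\approx h(B)$ and $\E\|A-\hat A\|^2\to e(\delta,r)$. Moreover $\langle\fA-f(\fB),\fP\rangle=0$. The functions $e$ and $\ell$ are continuous, $e$ is nonincreasing in $\delta$, and $\ell$ is bounded and tends to $0$ as $r\to\infty$.
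\end{lemma}
\begin{proof}
The map $B\mapsto\hat A$ is $(1/r)$-Lipschitz and commutes with orthogonal conjugation. Conjugating by sign changes shows that $\hat A$ is diagonal in an eigenbasis of $B$. Conjugating by transpositions shows that the eigenvalues satisfy $|\hat a_i-\hat a_j|\le|b_i-b_j|/r$. So $\hat A=f_n(B)$ for a random $(1/r)$-Lipschitz function $f_n$.

On an event of probability tending to one, $\|B\|_\op$ and $\|\hat A\|_\op$ are bounded by a constant, and $f_n$ lies in a fixed compact set of continuous functions. The convergence in Lemma \ref{l:poly} is uniform on this set, so
\[
\|A-\hat A\|^2=e(\delta,r)+\|f_n(\fB)-f(\fB)\|^2+o_{\bf P}(1).
\]
Comparing $\hat A$ with $\phi(B)$ for fixed Lipschitz $\phi$ gives $\limsup\E\|A-\hat A\|^2\le e(\delta,r)$. Therefore the risk converges to $e(\delta,r)$, and $\|f_n(\fB)-f(\fB)\|\to0$ in probability. Thus $f$ has a $(1/r)$-Lipschitz version, and $\hat A\approx f(B)$. Monotonicity in $\delta$, and the identity $\E\langle A-\hat A,P\rangle=0$, pass to the limit.

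The score of (\ref{e:post}) has mean zero, so $\delta\hat\Sigma\approx r\hat A-B$. Passing to the limit in $\E\langle\Sigma-\hat\Sigma,\phi(B)\rangle=0$ gives $\delta h(\fB)=rf(\fB)-\fB$. This proves the claims on $h$, after clipping it to its range.

Finally, $e$ is the minimum of $\|\fA-\phi(\fB)\|^2$ over $\phi$. Similarly $\ell$ is the minimum over $\phi>0$ of
\[
\tau(\phi(\fB)^{-1}\fA^{-1})+\tau\log\phi(\fB)+\tau\log\fA-1 .
\]
The minimizers are Lipschitz locally uniformly in $(\delta,r)$, and $\fB$ is continuous in $(\delta,r)$ for $\|\cdot\|$. Continuity follows from (F4). Since $\fB/r\to\fA$ as $r\to\infty$, the second minimum tends to $0$.
\end{proof}

\paragraph{Likelihood loss vs.\ squared error.}
The next identity rests on the fact that the predictive law of a new sample is Gaussian up to $o(n)$ in relative entropy.

\begin{proposition}\label{p:closed}
The function $J$ is $C^1$ for $\delta>0$ and $r\ge\sigma^{-2}$, with $\partial_\delta J=\ell$ and $\partial_rJ=\frac12(e-1/r)$.
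\end{proposition}
\begin{proof}
Let $\xi$ be one more sample, and $p$ its density given ${\cal D}$. Then
\begin{equation}\label{e:inc}
\tfrac2n I(A;\xi\mid{\cal D})=\E[\tau\log\hat\Sigma-\tau\log\Sigma]-\tfrac2n\E\,{\rm KL}(p\,\|\,{\cal N}(0,\hat\Sigma)).
\end{equation}
The first term on the right is bounded uniformly in $N$, and tends to $\ell(\delta,r)$ by Lemma \ref{l:ref}. We claim that the second tends to $0$. Its integrand is at most $\tau\log\hat\Sigma-\E[\tau\log\Sigma\mid{\cal D}]$, which is uniformly integrable, so convergence in probability suffices.

Let a superscript $+$ denote quantities formed from all $N+1$ samples. Then $B^+=B-\xi\xi^T/n$ and $\nabla\log p(\xi)=-\hat A^+\xi$. Integration by parts shows that $\nabla\log p(\xi)+\hat\Sigma^{-1}\xi$ is uncorrelated with $\xi$ given ${\cal D}$. So (F3) gives, for every ${\cal D}$-measurable matrix $M$,
\begin{equation}\label{e:lsi}
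{\rm KL}(p\,\|\,{\cal N}(0,\hat\Sigma))\le\tfrac12\|\hat\Sigma\|_\op\;\E\big[\,|\hat A^+\xi-M\xi|^2\mid{\cal D}\big].
\end{equation}
Let $\phi$ be a polynomial. The samples are exchangeable, so
\[
n^{-1}\E|(\hat A^+-\phi(B^+))\xi|^2=\E\,\tau\big((\hat A^+-\phi(B^+))^2S^+\big)\le c_0\|f(\fB)-\phi(\fB)\|^2+o(1),
\]
with $c_0$ independent of $\phi$. Expanding the powers of $B-\xi\xi^T/n$ gives $\phi(B^+)\xi=\sum_j\theta_{j}B^j\xi$. The $\theta_{j}$ are fixed polynomials in the quantities $\xi^TB^l\xi/n$, which converge in every $L^p$ to the constants $\tau(\fA^{-1}\fB^l)$. Take $M=\sum_j(\lim\theta_{j})B^j$ in (\ref{e:lsi}) and let $\phi$ approach $f$. This proves the claim.

Summing (\ref{e:inc}) over the samples gives $\frac2{n^2}I(A;S\mid P)\to J(\delta,r)$. By (F1), the derivative of the left side in $r$ is
\[
\tfrac12\E\|A-\hat A\|^2-\tfrac12\E\|A-\E[A\mid P]\|^2 .
\]
This converges boundedly to $\frac12(e-1/r)$. Both partial derivatives are continuous by Lemma \ref{l:ref}.
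\end{proof}

\section{Uniqueness}\label{s:unique}

We bound the slopes of $\varrho$ and $K$ by reciprocal quantities. For $0<x<1$ write $\bar x=1-x$. Let $b(x)=x_0(1-x_0)$, where $x_0$ is the point of $[0.1,0.95]$ nearest to $x$. The function $b(x)/x^2$ is decreasing.

\paragraph{Entrywise bound.}
\begin{lemma}\label{l:scalar}
For every $\pi$ and $s>0$, we have $\varrho'(s)<9b(x)/x^2$, where $x=s\,m(s)$.
\end{lemma}
\begin{proof}
Let $R=\sqrt s\,g+z$. Let $\hat z,V,c_3,c_4$ be the first four cumulants of $z$ given $R$, viewed as functions of $R$. Then $\E V=x$, and (\ref{e:rho}) reads $\varrho'(s)=v/x^2$ with $v=\Var V$. Direct differentiation and Gaussian integration by parts give
\[
\hat z'=1-V,\qquad V'=-c_3,\qquad V''=c_4,\qquad \E[\hat zF(R)]=\E F'(R).
\]
Put $d=\Cov(V,\hat z^2)$. Taking $F=\hat z$, $\hat z^3$, $\hat zV$ and $V'$ in turn, we obtain
\[
\E\hat z^2=\bar x,\qquad \Var(\hat z^2)=2\bar x^2-3d,\qquad \E c_4=-\E[\hat zc_3]=v+d.
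\]
Let $\varepsilon=z-\hat z$. The Cauchy--Schwarz inequality for $\varepsilon^2-V$ and $\hat z\varepsilon$ says that $(v+d)^2\le(3v+d+2x^2)(x\bar x+d)$, that is,
\[
v^2\le d\,(v+x+x^2)+3x\bar xv+2x^3\bar x.
\]
From $\Var(\hat z^2-V/2)\ge0$ we get $d\le\bar x^2/2+v/16$. From $\Var(\hat z^2)\ge0$ we get $d\le2\bar x^2/3$. These give respectively
\begin{align}
\tfrac{15}{16}v^2&\le\big(\tfrac12\bar x^2+3x\bar x+\tfrac1{16}(x+x^2)\big)v+\tfrac12x\bar x(1+3x^2),\label{e:v1}\\
v^2&\le\big(\tfrac23\bar x^2+3x\bar x\big)v+\tfrac13x\bar x(2+4x^2).\label{e:v2}
\end{align}
If one of these inequalities fails at a positive value of $v$, it fails at all larger values. Substitute $v=9x\bar x$ and divide by $x\bar x$. In both cases the left side minus the right side becomes a concave quadratic in $x$. For (\ref{e:v1}) its values at $0.1$ and $0.5$ are $0.1825$ and $9.8125$. For (\ref{e:v2}) its values at $0.5$ and $0.95$ are $11$ and $0.68$. Hence $v<9x\bar x$ on $[0.1,0.95]$.

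The coefficients on the right of (\ref{e:v1}) increase on $[0,0.1]$, and those of (\ref{e:v2}) decrease on $[0.95,1]$. So $v<9b(x)$ for all $x$.
\end{proof}

\paragraph{Spectral bound.}
\begin{lemma}\label{l:spec}
For $\sigma<1/2$, the function $K$ is nondecreasing in $r$, and $\delta\le K\le\mu\delta$. If $\sigma\le2/5$ and $r_1<r_2$, then
\[
K(\delta,r_2)-K(\delta,r_1)\le\int_{r_1}^{r_2}\frac{x^2}{9b(x)}\,dr,\qquad\mbox{where } x=\frac{K(\delta,r)}{r+K(\delta,r)}.
\]
\end{lemma}
\begin{proof}
Work in the reference model. Let $c=1/(r+\delta_n\lambda)$ be a uniformly chosen eigenvalue of $C$; this defines $\lambda>0$. Expectations now include this choice. Put $K_n=1/\E c-r$. Then $\E c\to e(\delta,r)$ by Lemma \ref{l:ref}, and (F1) gives $dK_n/dr=\Var(c)/(\E c)^2\ge0$.

The bracket in (\ref{e:post}) has Hessian $r+\delta_n\Sigma\otimes\Sigma$. Let $\Lambda=(C^{-1}-r)/\delta_n$. The first half of (F2) gives $\Lambda\preceq\E[\Sigma\otimes\Sigma\mid{\cal D}]$, up to the negligible term from $\vartheta$. The second half gives
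\begin{equation}\label{e:BL}
C\preceq\E[(r+\delta_n\Sigma\otimes\Sigma)^{-1}\mid{\cal D}].
\end{equation}
Since $a\mapsto a/(ra+\delta_n)$ is operator concave, (\ref{e:BL}) implies $\Lambda^{-1}\preceq\E[A\otimes A\mid{\cal D}]$. Taking traces and using Jensen's inequality and (\ref{e:mom}), we have, up to $o(1)$,
\begin{equation}\label{e:lam}
\E\lambda\le\mu,\qquad\E\lambda^2\le\mu^2/(1-q^2)^2,\qquad\E\lambda^{-1}\le1,\qquad\E\lambda^{-2}\le(1+\sigma^2)^2.
\end{equation}
We omit these $o(1)$ terms below. Set
\[
x=\frac{K_n}{r+K_n},\qquad y=\frac{\delta_n\lambda}{K_n},\qquad T=\frac{y-1}{\bar x+xy}=\frac1x\Big(1-\frac c{\E c}\Big),\qquad\Theta=\E T^2 .
\]
Then $\E T=0$ and $dK_n/dr=x^2\Theta$. Since $1-1/y\le T\le y-1$, the numbers $d_1=\E y-1$ and $d_2=\E y^{-1}-1$ are nonnegative. With (\ref{e:lam}), this gives $\delta\le K_n\le\mu\delta$. In particular $dK_n/dr\le(r\,\E c)^{-2}$ is locally bounded. By Fatou's lemma it remains to prove that $\Theta\le1/(9b(x))$ when $q\le1/2$.

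\emph{The range $0.1\le x\le0.95$.} Assume $\Theta>0$. We have $1-xT>0$ and $y-1=T/(1-xT)$, so $d_1=x\E[T^2/(1-xT)]$. By Cauchy--Schwarz,
\[
\Theta^2=\big(\E[T(T+x\Theta)]\big)^2\le\frac{d_1}x\,\E[(1-xT)(T+x\Theta)^2]=\frac{d_1}x\big(\Theta-x\E T^3-x^2\Theta^2\big).
\]
The substitution $(x,y)\mapsto(\bar x,1/y)$ changes $T$ to $-T$, and gives $\bar x\Theta^2/d_2\le\Theta+\bar x\E T^3-\bar x^2\Theta^2$. Eliminating $\E T^3$ yields $x\bar x\Theta\,(1+1/d_1+1/d_2)\le1$. By (\ref{e:lam}), $(1+d_1)(1+d_2)\le(1+q^2)^2$, so $\sqrt{d_1d_2}\le q^2$. Therefore
\[
x\bar x\,\Theta\le q^2/(2+q^2)\le1/9.
\]

\emph{The range $x\le0.1$.} The identity $y^2-1-2T=T^2(\bar x+xy)(1+x+xy)$ gives
\begin{equation}\label{e:end}
(1-x^2)\,\Theta\le\E y^2-1.
\end{equation}
Let $\omega$ be a uniformly chosen eigenvalue of $\Sigma\otimes\Sigma$. By (\ref{e:BL}) and Cauchy--Schwarz,
\[
x=1-r\E c\ge\E\frac{\delta\omega}{r+\delta\omega}\ge\frac{\delta(\E\omega)^2}{r\E\omega+\delta\E\omega^2}\ge\frac{\delta\mu}{r+\frac{16}9\delta\mu}.
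\]
Since $rx=K_n\bar x$, it follows that $K_n/(\delta\mu)\ge(1-\frac{16}9x)/\bar x\ge74/81$. So $\E y^2\le\frac{16}9(81/74)^2<2.14$, and $\Theta<1.16<1/(9b(0.1))$.

\emph{The range $x\ge0.95$.} The same substitution turns (\ref{e:end}) into $(1-\bar x^2)\Theta\le\E y^{-2}-1$. Here $\E y^{-2}\le\mu^2(1+\sigma^2)^2\le(29/16)^2$, so $\Theta<2.3<1/(9b(0.95))$.
\end{proof}

\paragraph{Proof of (U) for $\sigma\le2/5$.}
The right side $F(\kappa)$ of (\ref{e:fp}) is continuous with values in $[\delta,\mu\delta]$, so a solution exists. At any solution put $s=t+\kappa$ and $r=t+\varrho(s)$. Then
\begin{equation}\label{e:match}
m(s)=e(\delta,r)=1/(r+\kappa).
\end{equation}
Hence $x_1=s\,m(s)$ is at least $x_2=\kappa/(r+\kappa)$. By Lemmas \ref{l:scalar} and \ref{l:spec}, the difference quotients of $F$ at $\kappa$ have upper limit at most
\[
\varrho'(s)\,\frac{x_2^2}{9b(x_2)}<\frac{b(x_1)/x_1^2}{b(x_2)/x_2^2}\le1.
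\]
So $F(\kappa)-\kappa$ changes sign from positive to negative at each of its zeros. It therefore has only one. \qed

\section{Algorithm}\label{s:algo}

We return to the prior $\pi$, with any $\sigma<1/2$. For use in section \ref{s:opt} we allow side information $Y=tG+\sqrt t\,W$. Here $W$ is symmetric with zero diagonal, and the $w_{ij}=\sqrt nW_{ij}$ are independent ${\cal N}(0,1)$, independent of everything else. The estimator in Theorem \ref{t:main} uses $t=0$. For a scalar function $\phi$, let $\phi[X]$ have zero diagonal and off-diagonal entries $\phi(\sqrt nX_{ij})/\sqrt n$, and similarly for several arguments.

\paragraph{The iteration.} Set $Z^0=0$ and $\kappa_0=0$.

\noindent{\bf For $k=0,1,\ldots$ do}
\begin{enumerate}
\item With $s=t+\kappa_k$, compute $\hat G^k=\eta_s[Z^k+Y]$ and $P^k=\hat G^k/m(s)-Z^k$.
\item With $r_k=t+\varrho(s)$, form $B^k=r_k\id+P^k-\delta S$ and $\hat\Sigma^k=h_{\delta,r_k}(B^k)$.
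\item Set $\kappa_{k+1}=K(\delta,r_k)$, and let $Z^{k+1}$ be the off-diagonal part of $(f_{\delta,r_k}(B^k)-\id)/e(\delta,r_k)-P^k$.
\end{enumerate}
An iteration needs one eigenvalue decomposition and $O(n^2)$ evaluations of scalar functions that do not depend on $n$. Counting these evaluations at unit cost, it takes $O(n^3)$ operations. Since $K$ and $\varrho$ are monotone and continuous, $\kappa_k$ increases to the least solution of (\ref{e:fp}).

\begin{proposition}\label{p:SE}
Let $\sigma<1/2$, $\delta>0$, $t\ge0$, and fix $k$. The empirical law of $(g_{ij},\sqrt nZ^k_{ij})_{i<j}$ converges in probability to that of $(g,R_{\kappa_k})$. Moreover $\E\|\hat G^k-G\|^2\to m(t+\kappa_k)$ and $\E L((\hat\Sigma^k)^{-1})\to\ell(\delta,r_k)$.
\end{proposition}

\paragraph{Idea of the method.}
Once its linear part is subtracted, an entrywise function behaves spectrally like a new GOE matrix. Once its linear part is subtracted, a spectral function behaves entrywise like new Gaussian noise. The subtractions in steps 1 and 3 let each denoiser work in the model it was designed for. To prove this we track the iterates in two classes of polynomials.

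\paragraph{Graph matrices.}
The vectors $\chi_{ij}=(g_{ij},w_{ij},\sqrt n\Gamma_{ij})$, $i<j$, are independent and identically distributed. A \emph{shape} $\alpha$ is a finite simple graph with two distinct ordered roots, in which every vertex lies on a simple path between the roots. Each edge is labelled by a centered polynomial in $\chi$. Let $v_\alpha$ count the non-root, or interior, vertices.

For $i\ne j$, consider the injective maps from the vertices to $\{1,\dots,n\}$ that send the roots to $i,j$. For each map, evaluate every edge label at the corresponding $\chi$ and take the product. Let $m_\alpha(i,j)$ be $n^{-v_\alpha/2}$ times the sum of these products. The \emph{graph matrix} $M_\alpha$ has zero diagonal and off-diagonal entries $m_\alpha(i,j)/\sqrt n$.

A shape is \emph{prime} if no interior vertex separates the roots. A prime shape stays connected when any one vertex is deleted. Every other shape is \emph{composite}: it is a series composition $\beta_1\circ\dots\circ\beta_l$ of $l\ge2$ primes. The interior of a composite shape is connected, and its roots are not adjacent.

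Say that a sequence $X$ of symmetric random matrices belongs to ${\cal P}$ if, for every $\epsilon>0$, some symmetric linear combination $X'$ of prime graph matrices, with fixed coefficients, satisfies ${\bf P}(\|X-X'\|>\epsilon)\to0$. Define ${\cal C}$ in the same way, using $\Gamma$ and the composite graph matrices.

We need three estimates.
\begin{itemize}
\item[(E1)] Take any simple graph with centered labels, fix the indices of some vertices, and sum injectively over $v$ other vertices, none of them isolated. The sum has $L^2$ norm $O(n^{v/2})$, since two terms are uncorrelated unless they use the same indices.
\item[(E2)] $\E m_\alpha(i,j)^{2p}=O(1)$ for each integer $p$, since every interior index in a nonzero term is repeated.
\item[(E3)] $\E\,\tau((M_\alpha M_\alpha^T)^p)=O(1)$ for each integer $p$.
\end{itemize}
For (E3) we use the coloring argument of \cite{AMP16}. Color the indices independently by the vertices of $\alpha$, and keep only the maps that respect colors. A constant multiple of the average over colorings is $M_\alpha$, so it suffices to treat one coloring. In a nonzero term of the trace, every edge coincides with another copy of the same edge of $\alpha$. Fix a simple path of length $l$ between the roots. Its $2p$ copies form a closed walk with at most $pl$ distinct edges, hence at most $pl+1$ distinct indices. Each of the other $v_\alpha-l+1$ vertices takes at most $p$ distinct indices. The total is at most $p(v_\alpha+1)+1$, which matches the normalization.

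\paragraph{Spectral step.}
\begin{lemma}\label{l:series}
Let $P\in{\cal P}$, and suppose the Gram matrix of $(G,\Gamma,P)$ converges in probability to that of $(\fG,\fGam,\fP)$ in (\ref{e:free}). Let $B=r\id+P-\delta S$. Then inner products among $\id,G,P,\Sigma$ and Lipschitz functions $\phi(B)$ converge to their free counterparts. A linear combination of $\id,G,P,\phi(B)$ belongs to ${\cal C}$ if its counterpart is orthogonal to $1,\fG,\fP$.
\end{lemma}
\begin{proof}
Let $\alpha,\beta_1,\dots,\beta_l$ be prime and $\beta=\beta_1\circ\dots\circ\beta_l$. We first show that, with an error whose mean square norm tends to zero,
\begin{equation}\label{e:series}
M_\alpha M_\beta\approx M_{\alpha\circ\beta}+c(\alpha,\beta_1)M_{\beta_2\circ\dots\circ\beta_l}.
\end{equation}
The last matrix is $\id$ if $l=1$. The constant $c(\alpha,\beta_1)$ is the sum, over isomorphisms from $\alpha$ to $\beta_1$ reversing the roots, of the product of the covariances of matched labels.

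Expand $\sqrt n(M_\alpha M_\beta)_{ij}$ for $i\ne j$, and group the terms by the coincidences between the two sets of indices. Suppose the shapes share $p$ vertices besides their junction. On each doubled edge, split the product of labels into its mean and a centered part, and delete the edge when the mean is chosen. Let $D$ be the set of isolated vertices, other than $i$ and $j$, that results. By (E1) the group has $L^2$ norm $O(n^{(|D|-p)/2})$.

Every vertex of $D$ is shared, and so are all its neighbors in $\alpha$ and $\beta$. If all $p+1$ shared vertices were in $D$, the connectedness of $\alpha$ would put $i$ in $D$, which is impossible. So only groups with exactly one shared vertex $o\notin D$ survive. For these, $D$ is a union of components of $\alpha-o$, and also of $\beta-o$.

If $D$ is empty we obtain $M_{\alpha\circ\beta}$. Otherwise $D$ is all of the connected graph $\alpha-o$, which forces $o=i$. Then $D$ contains the junction but not $j$, so $o$ separates the roots of $\beta$. The part of $\beta$ up to $o$ is matched edge by edge with the prime $\alpha$, and must be $\beta_1$. This gives the second term of (\ref{e:series}).

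For a diagonal entry $(M_\alpha M_\beta)_{ii}$, let $p$ count the shared interior vertices. The bound is now $O(n^{(|D|-p-1)/2})$, so a group survives only if these $p$ vertices and the junction are all isolated. A shape stays connected when one root is deleted. Hence the two shapes are completely matched, $l=1$, and the limit is $c(\alpha,\beta_1)$. This proves (\ref{e:series}).

By (E3) and H\"older's inequality, the error in (\ref{e:series}) remains negligible after multiplication by graph matrices. For symmetric combinations of primes, (\ref{e:series}) is the recursion that defines the Wick products of a semicircular family, and Wick products of different lengths are orthogonal \cite{NS06}. Graph matrices have zero trace. By induction, any such combinations converge jointly in moments to a semicircular family. Also, a self-adjoint polynomial in them is $\approx$ its limiting projection on affine polynomials, plus a symmetric combination of composite graph matrices.

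Now approximate $P$ by a combination $P'$ of primes. The limit of $(G,\Gamma,P')$ can be realized as $(\fG,\fGam,\fP')$, with $\fP'$ in the span of $\fG,\fGam,\fH$ and arbitrarily close to $\fP$. Apply Lemma \ref{l:poly} to $P'$, and use (F4) to return to $P$. The inner products converge. Under the orthogonality hypothesis, the affine part is arbitrarily close to a multiple of $\Gamma$, which gives membership in ${\cal C}$.
\end{proof}

\paragraph{Entrywise step.}
\begin{lemma}\label{l:parallel}
Let $X\in{\cal C}$ with $\|X\|^2\to\kappa$ in probability. The empirical law of $(g_{ij},w_{ij},\sqrt nX_{ij})_{i<j}$ converges in probability, with second moments, to that of $(g,w,\sqrt\kappa z)$. Here $g,w,z$ are independent and $w,z$ are standard normal. If $\psi$ is Lipschitz and $\psi(g,w,\sqrt\kappa z)$ is orthogonal to $1$ and $z$, then $\psi[G,W,X]\in{\cal P}$ and $\langle\psi[G,W,X],\Gamma\rangle\to0$.
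\end{lemma}
\begin{proof}
Let $\alpha,\beta_1,\dots,\beta_l$ be composite. Write $\parallel$ for gluing shapes along their roots, and put $\beta=\beta_1\parallel\dots\parallel\beta_l$. Expand $m_\alpha(i,j)m_\beta(i,j)$ as in the previous proof. A group with $p$ shared interior vertices has norm $O(n^{(|D|-p)/2})$, and survives only if all of them are isolated. The interiors of $\alpha$ and of each $\beta_k$ are connected. So either $p=0$, or $\alpha$ is completely matched with one $\beta_k$. Thus, in $L^2$,
\[
m_\alpha m_\beta=m_{\alpha\parallel\beta}+\sum_k\big(\lim\E\,m_\alpha m_{\beta_k}\big)\,m_{\beta\setminus\beta_k}+o(1),
\]
where the empty composition has value $1$.

This is the recursion for Hermite polynomials, and (E2) allows us to iterate it. Let $\zeta_{ij}$ be a symmetric combination of the $m_\alpha(i,j)$ with $\alpha$ composite. Let $H_l$ be the monic Hermite polynomials for its limiting variance. Then $H_l(\zeta_{ij})$ is, up to $o(1)$ in $L^2$, a combination of $l$-fold parallel compositions. Multiplying by a centered polynomial in $\chi_{ij}$ adds an edge between the roots.

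By (E1), the average of any $m_\alpha(i,j)$ over all pairs tends to $0$. So the empirical moments of $(\chi_{ij},\zeta_{ij})$ tend to those of $\chi$ and an independent Gaussian. This law is determined by its moments, and polynomials are dense in its $L^2$ space. The shapes just obtained are prime whenever $l\ge2$ or the root edge is present. That covers every term of the expansion except the multiples of $1$ and $\zeta$.

Finally, approximate $\sqrt nX_{ij}$ by $c\sqrt n\Gamma_{ij}+\zeta_{ij}$, and then $\psi$ by a polynomial. By the hypothesis on $\psi$, its components along $1$, $\zeta$ and $\sqrt n\Gamma_{ij}$ are arbitrarily small. The conclusions follow.
\end{proof}

\paragraph{Proof of Proposition \ref{p:SE}.}
We show by induction that
\begin{equation}\label{e:ind}
Z^k-\kappa_kG\in{\cal C},\qquad\|Z^k-\kappa_kG\|^2\to\kappa_k .
\end{equation}
This is trivial for $k=0$. Assume it for $k$. Write $\kappa=\kappa_k$, $m=m(t+\kappa)$, $r=r_k=1/m-\kappa$ and $\zeta=\sqrt\kappa z$. By Lemma \ref{l:parallel}, the rescaled entries of $\hat G^k$ and $P^k$ behave as
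\[
\hat g=\eta_s(sg+\zeta+\sqrt tw),\qquad\psi=\hat g/m-\kappa g-\zeta .
\]
We have $\E\hat g=0$, $\E g\hat g=\E\hat g^2=\sigma^2-m$ and $\E\hat g\zeta=\kappa m$. With $u=r-\sigma^{-2}$, it follows that
\[
\E\psi=\E\psi z=0,\qquad\E\psi g=u\sigma^2,\qquad\E\psi^2=u^2\sigma^2+u .
\]
By Lemma \ref{l:parallel}, $P^k$ satisfies the hypotheses of Lemma \ref{l:series}.

Put $\mathsf D=\fA-f(\fB)$ and $\mathsf D_0=\fG-\fP/r$. Both are orthogonal to $1$ and $\fP$, the first by Lemma \ref{l:ref}. With $e=e(\delta,r)$,
\[
\langle\mathsf D,\fG\rangle=\langle\mathsf D,\mathsf D_0\rangle=\|\mathsf D\|^2=e,\qquad\langle\mathsf D_0,\fG\rangle=\|\mathsf D_0\|^2=1/r .
\]
The counterpart of $(f(B^k)-\id)/e-P^k-\kappa_{k+1}G$ is $r\mathsf D_0-\mathsf D/e$. It is orthogonal to $1,\fG,\fP$ and has squared norm $1/e-r=\kappa_{k+1}$. Members of ${\cal C}$ have negligible diagonals, so Lemma \ref{l:series} gives (\ref{e:ind}) for $k+1$.

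The empirical law and the squared error now follow from Lemma \ref{l:parallel}. The loss $L$ follows from Lemma \ref{l:series} with $\phi=1/h$ and $\phi=\log h$. Both losses are bounded, so their expectations converge. \qed

\paragraph{Unknown prior.}
When $t=0$, a known bound on the support of $\pi$ is enough. Since $\tau(S)\to1+q^2$, the data give a consistent estimate of $\sigma$. When $(\sigma,r)$ are replaced by consistent estimates, the resulting $f$ and $h$ are uniformly bounded and Lipschitz. Their limit points solve the minimizations in the proof of Lemma \ref{l:ref}, so they converge on the spectrum of $\fB$.

The matrix $Z^1$ depends on $\pi$ only through $\sigma$, and its rescaled entries have the limiting law of $R_{\kappa_1}$. That law determines $\pi$, so by compactness a minimum distance fit gives a weakly consistent estimate of $\pi$. The functions $\eta_s$ and $m$ are continuous in $(\pi,s)$. By induction and (F4), each plug-in iterate is $\approx$ the corresponding exact one.

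\section{Optimality}\label{s:opt}

We now assume (U) and finish the proof of Theorem \ref{t:main}. Let $\kappa=\kappa(\delta,t)$ solve (\ref{e:fp}), and let $r=r(\delta,t)=t+\varrho(t+\kappa)$. By Lemma \ref{l:spec}, $\kappa\in[\delta,\mu\delta]$. Both functions are continuous by uniqueness. They are nondecreasing in each argument because the right side of (\ref{e:fp}) is.

\paragraph{A potential.}
Define
\[
\Phi(\delta,t)=i(t+\kappa)+J(\delta,r)-\tfrac12\log(1+\kappa/r).
\]
By Proposition \ref{p:closed}, the partial derivatives of the right side in $\kappa$ and $r$ are
\[
\tfrac12\big(m(t+\kappa)-(r+\kappa)^{-1}\big),\qquad\tfrac12\big(e(\delta,r)-(r+\kappa)^{-1}\big).
\]
Both vanish by (\ref{e:match}). The chain rule for continuous functions of bounded variation gives
\begin{equation}\label{e:dPhi}
\partial_\delta\Phi=\ell(\delta,r),\qquad\partial_t\Phi=\tfrac12m(t+\kappa).
\end{equation}
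Since $\kappa\le\mu\delta$ and $\ell$ is bounded, $\Phi(\delta,0)\to0$ as $\delta\to0$. As $t\to\infty$ we have $r\to\infty$, $J(\delta,r)\to0$ and $m(t)\to0$. Hence
\begin{equation}\label{e:infty}
\lim_{t\to\infty}\big(\Phi(\delta,t)-i(t)\big)=0 .
\end{equation}

\paragraph{Mutual information.}
Put
\[
I_n(\delta,t)=\tfrac2{n^2}I(G;S,Y),\quad {\cal E}_n(t)=\E\|G-\E[G\mid S,Y]\|^2,\quad\Delta_n(j)=\tfrac2nI(G;\xi_{j+1}\mid\xi_1,\dots,\xi_j).
\]
Then $\partial_tI_n={\cal E}_n/2$ by (F1), and $I_n(\delta,0)=n^{-1}\sum_{j<N}\Delta_n(j)$. The posterior predictive law minimizes the expected Kullback--Leibler loss. So every estimator $X$ based on $j$ samples satisfies
\begin{equation}\label{e:pred}
\Delta_n(j)\le\E L(X).
\end{equation}
In particular $\Delta_n$ is bounded, as is ${\cal E}_n$. Apply Proposition \ref{p:SE} and let $k\to\infty$. By (\ref{e:dPhi}),
\begin{equation}\label{e:upper}
\limsup_n\Delta_n(\lfloor\delta'n\rfloor)\le\partial_\delta\Phi(\delta',0),\qquad\limsup_n{\cal E}_n(t)\le2\,\partial_t\Phi(\delta,t).
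\end{equation}
Integrating first in $\delta'$ and then in $t$, Fatou's lemma gives $\limsup I_n(\delta,t)\le\Phi(\delta,t)$.

For the converse, discarding $S$ shows that $\liminf I_n(\delta,t')\ge i(t')$. Integrating the second bound in (\ref{e:upper}) from $t$ to $t'>t$ gives
\[
\liminf_nI_n(\delta,t)\ge i(t')-\Phi(\delta,t')+\Phi(\delta,t).
\]
Let $t'\to\infty$ and use (\ref{e:infty}). We conclude that $I_n(\delta,t)\to\Phi(\delta,t)$ for all $\delta>0$ and $t\ge0$. The case $t=0$ is (a).

\paragraph{Risks.}
Since ${\cal E}_n$ is nonincreasing, ${\cal E}_n(t)\ge2(I_n(\delta,t+\epsilon)-I_n(\delta,t))/\epsilon$. Letting $n\to\infty$ and then $\epsilon\to0$, and using (\ref{e:upper}), we obtain
\begin{equation}\label{e:mmse}
{\cal E}_n(t)\to m(t+\kappa(\delta,t))\qquad\mbox{for every }t\ge0 .
\end{equation}
The samples are conditionally independent and identically distributed, so $\Delta_n$ is nonincreasing too. The same argument gives $\liminf\Delta_n(N)\ge\ell(\delta,r_*)$. Together with (\ref{e:pred}) and Proposition \ref{p:SE}, this proves (b) and (c).

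\paragraph{Recovering structure.}
The convergence in law in (d) follows from Proposition \ref{p:SE} and invariance under permutations of the variables. It remains to pass from posterior means to posterior laws. Let $D_n=\E[\varphi(g_{12})\mid S]$ and $\Psi(s)=\E\varphi_s(R_s)^2$, a continuous function of $s$. We claim that
\begin{equation}\label{e:claim}
\limsup_n\E D_n^2\le\Psi(s_*).
\end{equation}

Pass to a subsequence that attains the upper limit. Fix $t>0$, write $\kappa=\kappa(\delta,t)$, and run the algorithm with side information $Y$. Let $(D,g,Z,w)$ be a weak limit point of $(D_n,g_{12},\sqrt nZ^k_{12},w_{12})$, as $n\to\infty$ and then $k\to\infty$. The pair $(g,Z)$ has the law of $(g,R_\kappa)$.

The $(1,2)$ entry of a composite graph matrix does not involve $w_{12}$, and neither does $D_n$. By (\ref{e:ind}), $w$ is therefore independent of $(D,g,Z)$. By (\ref{e:mmse}) and Proposition \ref{p:SE}, $\E\|\hat G^k-\E[G\mid S,Y]\|^2$ tends to $0$ in the same double limit. Testing against bounded continuous functions of $(D_n,\sqrt nZ_{12}^k,\sqrt nY_{12})$ gives
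\[
\E[g\mid D,Z,y]=\eta_{t+\kappa}(Z+y)=\E[g\mid Z,y],\qquad y=tg+\sqrt t\,w .
\]

Let $\nu$ and $\nu'$ be the laws of $g$ given $(D,Z)$ and given $Z$. The two sides above are the logarithmic derivatives in $y$ of $\int e^{yg-tg^2/2}d\nu$ and $\int e^{yg-tg^2/2}d\nu'$. Given $(D,Z)$, the variable $y$ has a positive density, so these two Laplace transforms are proportional. Hence $\nu=\nu'$ almost surely.

The identity $\E D_n^2=\E D_n\varphi(g_{12})$ passes to the limit, because the law of $g_{12}$ is fixed and $\varphi$ can be approximated in $L^2(\pi)$ by continuous functions. Thus
\[
\E D^2=\E D\varphi(g)=\E D\varphi_\kappa(Z)\le(\E D^2)^{1/2}\,\Psi(\kappa)^{1/2}.
\]
Letting $t\to0$ proves (\ref{e:claim}).

Now run the algorithm with $t=0$. Since $Z^k$ is a function of $S$,
\[
\E\big(D_n-\varphi_{\kappa_k}(\sqrt nZ^k_{12})\big)^2=\E D_n^2-2\E\big[\varphi(g_{12})\varphi_{\kappa_k}(\sqrt nZ^k_{12})\big]+\E\varphi_{\kappa_k}(\sqrt nZ^k_{12})^2 .
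\]
The upper limit in $n$ is at most $\Psi(s_*)-\Psi(\kappa_k)$, which tends to $0$. This proves (d) and completes the proof of Theorem \ref{t:main}. \qed

\paragraph{Larger condition numbers.}
The bound $\sigma\le2/5$ was used only to establish (U). For $2/5<\sigma<1/2$, Proposition \ref{p:SE} still gives the exact limiting risks of the algorithm. We have not proved (U) in that range, so optimality there remains conditional.

{\small
\begin{thebibliography}{BKMMZ19}
\bibitem[AGZ10]{AGZ10} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni. {\em An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem[AMP16]{AMP16} K.~Ahn, D.~Medarametla, and A.~Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.
\bibitem[BAG05]{BAG05} O.~Banerjee, A.~d'Aspremont, and L.~El Ghaoui. Sparse covariance selection via robust maximum likelihood estimation. arXiv:cs/0506023, 2005.
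\bibitem[BKMMZ19]{BKMMZ19} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. {\em Proc. Natl. Acad. Sci.}, 116, 2019.
\bibitem[BL76]{BL76} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\em J. Funct. Anal.}, 22, 1976.
\bibitem[CLZ16]{CLZ16} T.~T. Cai, W.~Liu, and H.~H. Zhou. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. {\em Ann. Statist.}, 44, 2016.
\bibitem[CPTX26]{CPTX26} S.~de la Cerda, A.~Potechin, M.~Tulsiani, and J.~Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415, 2026.
\bibitem[DAM17]{DAM17} Y.~Deshpande, E.~Abbe, and A.~Montanari. Asymptotic mutual information for the balanced binary stochastic block model. {\em Information and Inference}, 6, 2017.
\bibitem[Dem72]{Dem72} A.~P. Dempster. Covariance selection. {\em Biometrics}, 28, 1972.
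\bibitem[DM14]{DM14} Y.~Deshpande and A.~Montanari. Information-theoretically optimal sparse PCA. {\em IEEE ISIT}, 2014.
\bibitem[FHT08]{FHT08} J.~Friedman, T.~Hastie, and R.~Tibshirani. Sparse inverse covariance estimation with the graphical lasso. {\em Biostatistics}, 9, 2008.
\bibitem[Gro75]{Gro75} L.~Gross. Logarithmic Sobolev inequalities. {\em Amer. J. Math.}, 97, 1975.
\bibitem[GSV05]{GSV05} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. {\em IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem[Jan94]{Jan94} S.~Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. {\em Mem. Amer. Math. Soc.}, 111, 1994.
\bibitem[LFSW24]{LFSW24} Y.~Li, Z.~Fan, S.~Sen, and Y.~Wu. Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. {\em IEEE Trans. Inform. Theory}, 70, 2024.
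\bibitem[LP11]{LP11} O.~Ledoit and S.~P\'ech\'e. Eigenvectors of some large sample covariance matrix ensembles. {\em Probab. Theory Related Fields}, 151, 2011.
\bibitem[MVL20]{MVL20} S.~Misra, M.~Vuffray, and A.~Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. {\em COLT}, 2020.
\bibitem[NS06]{NS06} A.~Nica and R.~Speicher. {\em Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem[OW05]{OW05} M.~Opper and O.~Winther. Expectation consistent approximate inference. {\em J. Mach. Learn. Res.}, 6, 2005.
\bibitem[PBM24]{PBM24} F.~Pourkamali, J.~Barbier, and N.~Macris. Matrix inference in growing rank regimes. {\em IEEE Trans. Inform. Theory}, 70, 2024.
\bibitem[PP09]{PP09} M.~Payar\'o and D.~P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. {\em IEEE Trans. Inform. Theory}, 55, 2009.
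\bibitem[PX26]{PX26} A.~Potechin and J.~Xu. Sharp Lov\'asz-theta bounds on random graphs. arXiv:2609.30064, 2026.
\bibitem[RP19]{RP19} G.~Reeves and H.~D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. {\em IEEE Trans. Inform. Theory}, 65, 2019.
\bibitem[RSF19]{RSF19} S.~Rangan, P.~Schniter, and A.~K. Fletcher. Vector approximate message passing. {\em IEEE Trans. Inform. Theory}, 65, 2019.
\bibitem[RWRY11]{RWRY11} P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. {\em Electron. J. Statist.}, 5, 2011.
\bibitem[SW24]{SW24} R.~Speicher and A.~Wendel. Entrywise application of non-linear functions on orthogonally invariant matrices. arXiv:2412.06943, 2024.
\end{thebibliography}}

\end{document}
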